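\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Int}{Int}

\begin{document}

\title{A Short Proof of Critical Point Convergence\\ under Bounded Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_n\to f$ in the $C^1$ metric on a compact manifold with boundary. Suppose that the critical points of $f$ are isolated and interior, and that those of $f_n$ stay a fixed distance apart. Maullin-Sapey and Davenport showed that the numbers of interior local maxima, minima and saddles of $f_n$ then converge to those of $f$. We give a short proof of this theorem which uses only calculus, compactness and the homotopy invariance of the degree. Its central lemma is proved by moving a path through one step of gradient descent, so that no flow, deformation theorem or transversality argument is needed. We also give short proofs of the companion theorem on $C^2$ convergence to a Morse function, and of versions of both theorems for random processes.
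\end{abstract}

\section{Introduction}

In image analysis, the peaks of an estimated signal $f_n$ are often counted in order to learn about the peaks of the true signal $f$. Maullin-Sapey and Davenport \cite{MD} gave conditions which justify this practice. Their main result, \cite[Theorem 3]{MD}, assumes that $f_n\to f$ in the $C^1$ metric on a compact manifold with boundary, that the critical points of $f$ are isolated and interior, and that distinct critical points of $f_n$ do not approach one another. It concludes that the numbers of interior local maxima, minima and saddles converge. The critical points may be degenerate, and second derivatives need not exist.

Here we ask how little machinery this theorem requires. The difficulty lies in one implication: if a critical point $p$ of $f$ is a limit of local minima of $f_n$, then $p$ is a local minimum. One has to show that the neighborhoods on which these points minimize $f_n$ do not shrink to a point.

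Two approaches are available. That of \cite{MD} uses a mountain pass theorem for convex domains. Since the pass may lie on the boundary of the domain, the functions are first adjusted by mollification and Thom's transversality theorem. Indices are compared separately, through a Poincar\'e--Hopf theorem for manifolds with boundary.

The other approach comes from nonlinear analysis, where the stability of a minimum is a known principle. It goes back to Bobylev \cite{Bobylev} (see also \cite{EKBB}), and was extended to metric spaces by Ioffe and Schwartzman \cite{IS}, who estimate the size of the potential well around a minimum. It also follows from the stability of critical groups \cite{Chang,Corvellec}. The proofs known to us rest on a descent flow or a deformation theorem. For instance, the recent treatment of $C^1$ functions on $\mathbb{R}^D$ by Guerra and Tione \cite[Section 4]{GT} constructs a pseudo-gradient field, its flow, an invariant neighborhood and a deformation retraction, and then passes to relative homology.

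We replace these constructions by Lemma \ref{lem:barrier}, a potential well estimate in the spirit of \cite{IS} whose proof is a first-order Taylor expansion. The proof combines two classical devices. One is to lower a path by an explicit gradient step, as in the proof of Courant's finite-dimensional mountain pass theorem in \cite[Section II.1]{Struwe}. The other is to add a radial term with small gradient, as in the construction of Gromoll--Meyer pairs in \cite{Chang}. Our contribution is the observation that if paths are \emph{measured} by the modified function but \emph{stopped} by the original one, then nearly optimal paths stay away from the boundary, and one step suffices.

Section \ref{sec:notation} fixes notation. Section \ref{sec:C1} proves the main theorem, and Section \ref{sec:C2} treats $C^2$ convergence to a Morse function. Section \ref{sec:prob} transfers both results to random processes, and Section \ref{sec:discussion} compares the proofs. No result of \cite{MD} is used.

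\section{Notation}\label{sec:notation}

Throughout, $S$ is a compact $D$-dimensional $C^k$ manifold with boundary, where $k\in\{1,2\}$, and $d$ is a metric inducing its topology. We write $B_r$ for the closed Euclidean ball of radius $r$ about $0\in\mathbb{R}^D$. Gradients $\nabla f$ and Hessians $H_f$ are computed in charts, and $Z(\nabla f)$ is the set of critical points of $f$. The notation $f_n\xrightarrow{C^k}f$ means that the functions are $C^k$ and that their derivatives of orders $0,\dots,k$ converge uniformly on compact subsets of each chart.

If $f_n\xrightarrow{C^1}f$, every subsequential limit of critical points of $f_n$ is critical for $f$. Since $S$ is compact, it follows that
\begin{equation}\label{eq:near}
\text{every neighborhood of $Z(\nabla f)$ contains $Z(\nabla f_n)$ for all large $n$.}
\end{equation}

\subsection{The Homological Index}

For a continuous map $v:\partial B_1\to\mathbb{R}^D\setminus\{0\}$, let $\deg v$ be the degree of $v/|v|$. (When $D=1$, this is $\frac12(\operatorname{sgn}v(1)-\operatorname{sgn}v(-1))$.) We use two facts about it: maps which are homotopic in $\mathbb{R}^D\setminus\{0\}$ have equal degree, and constant maps have degree zero \cite[Section 2.2]{Hatcher}.

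\begin{defn}[Types of Critical Point]
Let $p\in\Int(S)$ be an isolated critical point of a $C^1$ function $f$. Its \emph{homological index} $\Ind^H(\nabla f,p)$ is the degree of $u\mapsto\nabla f(p+\epsilon u)$, in any chart and for any small $\epsilon>0$. We call $p$ a \emph{local minimum} if $f>f(p)$ on a punctured neighborhood of $p$, a \emph{local maximum} if it is a local minimum of $-f$, an \emph{undulation point} if its index is zero, and a \emph{saddle} if it is none of these.
\end{defn}

We write $N_C$, $N_M$, $N_m$, $N_S$ and $N^H_\lambda$ for the numbers of critical points, local maxima, local minima, saddles and critical points of index $\lambda$. As in the proof of \cite[Theorem 3]{MD}, only critical points are counted, so extrema on $\partial S$ with non-zero gradient play no part. To show that an isolated interior critical point $p$ is a local minimum, it is enough to check that $f\ge f(p)$ near $p$. Indeed, a nearby point with the same value would then be critical too.

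The index may also be computed on a large sphere. If $g$ is $C^1$ on $B_1$, then
\begin{equation}\label{eq:deg}
\deg\big(\nabla g|_{\partial B_1}\big)=
\begin{cases}
0 & \text{if $g$ has no critical point in $B_1$,}\\
\Ind^H(\nabla g,q) & \text{if $q\in\Int(B_1)$ is its only critical point in $B_1$.}
\end{cases}
\end{equation}
In the first case, use the homotopy $\nabla g(su)$, $s\in[0,1]$. In the second, use $\nabla g\big((1-s)u+s(q+\epsilon u)\big)$. Here the argument lies in $B_1$ by convexity. It differs from $q$ because its distance from $sq$ is $1-s+s\epsilon>|q-sq|$.

\subsection{The Morse Index}

A $C^2$ function is \emph{Morse} if its Hessian is invertible at every critical point. The \emph{Morse index} of a critical point with invertible Hessian is the number of negative eigenvalues of that Hessian, and $N^M_\lambda$ counts the points of Morse index $\lambda$.

\section{Theory}

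\subsection{Derivative Convergence and a Barrier Lemma}\label{sec:C1}

Our two hypotheses are Assumptions 1 and 3 of \cite{MD}. Let $R(g)$ be the infimum of the distances between distinct critical points of $g$, with $\inf\emptyset=\infty$.

\begin{assumption}[No Boundary Critical Points]\label{as:bdry}
$Z(\nabla f)\cap\partial S=\emptyset$.
\end{assumption}

\begin{assumption}[Bounded Resolution]\label{as:res}
$\liminf_{n\to\infty}R(f_n)>0$.
\end{assumption}

The following example shows what has to be ruled out. It rescales a well-known polynomial (cf.\ \cite{CV}), and makes the same point as \cite[Example 6]{MD}.

\begin{example}
On the unit disc, let $f_n(x,y)=x^2(y+1/n)^3+y^2/n^3$. The only critical point of $f_n$ is a local minimum at the origin. Yet the $C^1$ limit $x^2y^3$ takes both signs near the origin.
\end{example}

In this example the gradient of the limit has a zero on every circle about the origin. A lower bound for the gradient on a single annulus prevents such behavior. Write
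\[
A:=\{x\in\mathbb{R}^D:1\le|x|\le2\}.
\]

\begin{lemma}[Barrier Lemma]\label{lem:barrier}
Let $a>0$ and $0<\rho\le1$. Let $g:B_3\to\mathbb{R}$ be a $C^1$ function whose only critical point is a local minimum $q\in B_\rho$. Suppose that
\[
|\nabla g|>2a\ \text{ on }A\qquad\text{and}\qquad g<g(q)+a\ \text{ on }B_\rho.
\]
Then $g\ge g(q)$ on $B_\rho$.
\end{lemma}

\begin{proof}
Normalize so that $g(q)=0$, and suppose that $g(z)<0$ for some $z\in B_\rho$. Put
\[
\psi(x):=a\max(|x|-1,0)^2,\qquad h:=g+\psi,\qquad F:=\{x\in B_3\setminus\{q\}:g(x)\le0\}.
\]
The barrier $\psi$ is $C^1$, with $\nabla\psi=0$ on $B_1$ and $|\nabla\psi|\le2a<|\nabla g|$ on $A$. Hence
\begin{equation}\label{eq:acute}
\nabla h\cdot\nabla g>0\quad\text{on }B_2\setminus\{q\}.
\end{equation}
Let $c$ be the infimum of $\max_\gamma h$ over all continuous paths $\gamma$ in $B_3$ from $q$ to $F$. The segment from $q$ to $z$ shows that $c<a$. On a small closed ball about $q$ we have $g>0$ except at $q$. So $F$ is compact, and every such path crosses the boundary of this ball, where $h\ge g>0$. Thus $0<c<a$.

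For small $t>0$, the gradient step $T(x):=x-t\nabla g(x)$ maps $B_2$ continuously into $B_3$ and fixes $q$. By the mean value theorem and the uniform continuity of the gradients,
\[
g\circ T=g-t|\nabla g|^2+o(t),\qquad h\circ T=h-t\,\nabla h\cdot\nabla g+o(t),
\]
uniformly on $B_2$ as $t\to0$. The compact sets $B_2\cap F$ and $B_2\cap\{h\ge c/2\}$ omit $q$, so by \eqref{eq:acute} both $|\nabla g|^2$ and $\nabla h\cdot\nabla g$ have positive lower bounds on them. We can therefore fix $t>0$, and then $\epsilon>0$, such that for all $x\in B_2$,
\begin{equation}\label{eq:step}
\begin{aligned}
g(T(x))&<0 &&\text{if }x\in F,\\
h(T(x))&\le h(x)-\epsilon &&\text{if }h(x)\ge c/2,\\
h(T(x))&<c &&\text{if }h(x)\le c/2.
\end{aligned}
\end{equation}

Choose a path $\gamma$ from $q$ to $F$ with $\max_\gamma h<\min(a,c+\epsilon)$, and stop it at its first visit to $F$. Then $g\ge0$ along $\gamma$, including at the endpoint by continuity. Hence $\psi\le h<a$ along $\gamma$, which forces $\gamma$ to lie in $B_2$. By \eqref{eq:step}, $T\circ\gamma$ is a path in $B_3$ from $q$ to $F$ along which $h<c$. This contradicts the definition of $c$.
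\end{proof}

We can now prove \cite[Theorem 3]{MD}. The same argument gives the convergence of the counts of each non-zero index, as in \cite[Theorem 2]{MD}.

\begin{thm}[Critical Point Convergence]\label{thm:main}
Let $S$ be a compact $C^1$ manifold with boundary and let $f_n\xrightarrow{C^1}f$. Suppose that the critical points of $f$ are isolated and that Assumptions \ref{as:bdry} and \ref{as:res} hold. Then, for all sufficiently large $n$,
\[
N_m(f_n)=N_m(f),\qquad N_M(f_n)=N_M(f),\qquad N_S(f_n)=N_S(f),
\]
\[
N^H_\lambda(f_n)=N^H_\lambda(f)\ \text{ for all }\lambda\ne0,\qquad N^H_0(f_n)\le N^H_0(f).
\]
In particular $N_C(f_n)\le N_C(f)$ for all large $n$, with equality if $f$ has no undulation points.
\end{thm}

\begin{proof}
The set $Z(\nabla f)$ is compact and discrete, hence finite, and it lies in $\Int(S)$. Surround its points by disjoint coordinate balls of $d$-diameter less than $\liminf_n R(f_n)$. For large $n$, these balls contain every critical point of $f_n$ by \eqref{eq:near}, and each contains at most one.

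Fix one of the balls and identify it with $B_3$, with the critical point of $f$ at $0$. Write $p_n$ for the critical point of $f_n$ in $B_3$, when there is one. By \eqref{eq:near}, $p_n\to0$ along those $n$ for which it exists.

\medskip
\noindent\emph{Step 1: for large $n$, $\Ind^H(\nabla f,0)$ equals $\Ind^H(\nabla f_n,p_n)$ if $p_n$ exists, and is zero otherwise.}
For large $n$ we have $|\nabla f_n-\nabla f|<|\nabla f|$ on $\partial B_1$. The homotopy $(1-s)\nabla f+s\nabla f_n$ then has no zero on $\partial B_1$, so the two gradients have the same degree there. Now apply \eqref{eq:deg} to both.

\medskip
\noindent\emph{Step 2: if $0$ is a local minimum of $f$, then for large $n$, $p_n$ exists and is a local minimum of $f_n$.}
Choose $r\in(0,1]$ with $f>f(0)$ on $\partial B_r$. For large $n$, also $f_n>f_n(0)$ on $\partial B_r$. The minimum of $f_n$ over $B_r$ is then attained at an interior point, which must be $p_n$.

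\medskip
\noindent\emph{Step 3: if $p_n$ is a local minimum of $f_n$ for infinitely many $n$, then $0$ is a local minimum of $f$.}
Restrict attention to these $n$. Choose $a>0$ with $|\nabla f|>2a$ on $A$, and then $\rho\in(0,1]$ with $f<f(0)+a$ on $B_\rho$. These are strict inequalities on compact sets, and $f_n(p_n)\to f(0)$. So for large $n$ we have $p_n\in B_\rho$,
\[
|\nabla f_n|>2a\ \text{ on }A\qquad\text{and}\qquad f_n<f_n(p_n)+a\ \text{ on }B_\rho.
\]
Lemma \ref{lem:barrier} gives $f_n\ge f_n(p_n)$ on $B_\rho$. Since $\rho$ does not depend on $n$, we obtain $f\ge f(0)$ on $B_\rho$ in the limit.

\medskip
Steps 2 and 3 apply to maxima on changing signs. So for large $n$ there are two possibilities in each ball. If $p_n$ exists, it has the same index as $0$, and it is a minimum or a maximum exactly when $0$ is. It is therefore also a saddle exactly when $0$ is. If $p_n$ does not exist, then $0$ has index zero and is not a minimum, maximum or saddle. Summing over the finitely many balls proves the theorem.
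\end{proof}

\begin{remark}
The inequality for $N_0^H$ can be strict for every $n$, as $f_n(x)=x^3+x/n$ on $[-1,1]$ shows. Thus the equality $\limsup_n N_0^H(f_n)=N_0^H(f)$ printed in \cite[Theorem 2]{MD} should be read as an inequality. This does not affect \cite[Theorem 3]{MD}.
\end{remark}

\subsection{Hessian Convergence and the Contraction Principle}\label{sec:C2}

The next result is \cite[Theorem 5]{MD}, which is proved there with a quantitative Morse lemma. The standard contraction argument behind the inverse function theorem is enough.

\begin{thm}[Morse Index Convergence]\label{thm:morse}
Let $S$ be a compact $C^2$ manifold with boundary and let $f_n\xrightarrow{C^2}f$, where $f$ is Morse and satisfies Assumption \ref{as:bdry}. Then, for all large $n$, $f_n$ is Morse and each of $N^M_\lambda$, $N_C$, $N_M$, $N_m$ and $N_S$ takes the same value at $f_n$ as at $f$.
\end{thm}

\begin{proof}
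Work in a chart centered at a critical point of $f$. Let $H:=H_f(0)$ and $\sigma:=\|H^{-1}\|^{-1}$, the least absolute value of an eigenvalue of $H$. For any small $r>0$, the operator norm bound $\|H_g-H\|<\sigma/2$ holds on $B_r$ for $g=f$, and hence for $g=f_n$ with $n$ large. The map $x\mapsto x-H^{-1}\nabla g(x)$ is then $\frac12$-Lipschitz on $B_r$. It sends $B_r$ into itself when $|\nabla g(0)|\le\sigma r/2$, which again holds for $f$ and for $f_n$ with $n$ large. By the contraction principle, each such $g$ has exactly one critical point in $B_r$. At that point the ordered eigenvalues of $H_g$ are within $\sigma/2$ of those of $H$, so they have the same signs.

In particular, $Z(\nabla f)$ is finite. Choosing the balls disjoint and using \eqref{eq:near}, we see that $f_n$ is eventually Morse, with the same $N^M_\lambda$ and $N_C$ as $f$. Its critical points lie in distinct balls, so Assumption \ref{as:res} holds, and Theorem \ref{thm:main} gives the remaining counts.
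\end{proof}

\section{Probabilistic Results}\label{sec:prob}

We now derive the counterparts of \cite[Theorems 6 and 7]{MD}. Write $\mathbb{P}^*$ for outer probability and $\rightsquigarrow$ for weak convergence. We use the portmanteau theorem \cite[Theorem 1.3.4]{VW}: for maps into a metric space, with $X$ Borel measurable, $X_n\rightsquigarrow X$ if and only if $\limsup_n\mathbb{P}^*[X_n\in C]\le\mathbb{P}[X\in C]$ for every closed set $C$. Counts take values in $\{0,1,\dots,\infty\}$ with the discrete metric.

\begin{thm}[Weak Convergence of Counts]\label{thm:prob}
Let $\hat G_n\rightsquigarrow G$ in $C^k(S,\mathbb{R})$, where $G$ almost surely satisfies Assumption \ref{as:bdry}. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $k=1$, the critical points of $G$ are almost surely isolated, and
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb{P}^*[R(\hat G_n)<\delta]=0.
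\]
The count $N$ is $N_M$, $N_m$, $N_S$ or $N^H_\lambda$ with $\lambda\ne0$. It may also be $N_C$ if $N_0^H(G)=0$ almost surely.
\item[(ii)] $k=2$, $G$ is almost surely Morse, and $N$ is one of the counts in Theorem \ref{thm:morse}.
\end{enumerate}
If $N(G)$ is measurable, then $N(\hat G_n)\rightsquigarrow N(G)$.
\end{thm}

\begin{remark}
The resolution condition in (i) is implied by the condition used in \cite{MD}, namely that $\sum_n\mathbb{P}^*[R(\hat G_n)<\delta]<\infty$ for some $\delta>0$.
\end{remark}

\begin{proof}
In case (i), fix $\delta>0$ and $J\subseteq\{0,1,\dots,\infty\}$, and let $E:=\{g:N(g)\in J,\ R(g)\ge\delta\}$. By Theorem \ref{thm:main}, outside a null set $G\in\overline{E}$ implies $N(G)\in J$. The portmanteau theorem, applied to $\overline E$, gives
\[
\limsup_n\mathbb{P}^*[N(\hat G_n)\in J]\le\mathbb{P}[N(G)\in J]+\limsup_n\mathbb{P}^*[R(\hat G_n)<\delta].
\]
Let $\delta\downarrow0$ and apply the portmanteau theorem in the other direction. In case (ii), omit the condition on $R$ and use Theorem \ref{thm:morse}.
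\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} keeps the localization of \cite{MD} and the standard minimization argument of Step 2. A straight-line homotopy replaces the collars, boundary indices and Poincar\'e--Hopf theorem. Lemma \ref{lem:barrier} replaces the mountain pass theorem, the mollification and the transversality theorem. The proof also does not need the fact that an extremum has non-zero index. Since Steps 2 and 3 make no use of the degree, the statements about maxima and minima need no algebraic topology at all. The degree enters only because saddles and undulation points are defined through it.

The deformation methods of \cite{IS,Chang,Corvellec,GT} prove more than is required here, since they variously cover infinite-dimensional spaces, nonsmooth functions and all critical groups. Lemma \ref{lem:barrier} concerns only minima, and relies on the compactness of balls in $\mathbb{R}^D$. That compactness is what allows one explicit step to do the work of a flow.

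\begin{thebibliography}{99}

\bibitem{MD} T.~J. Maullin-Sapey and S.~Davenport. Regularity conditions for critical point convergence. arXiv:2507.01854, July 2025.

\bibitem{Bobylev} N.~A. Bobylev. Deformation of functionals having a unique critical point. \emph{Mathematical Notes}, 34(3):676--682, 1983.

\bibitem{EKBB} S.~V. Emelyanov, S.~K. Korovin, N.~A. Bobylev and A.~V. Bulatov. \emph{Homotopy of Extremal Problems: Theory and Applications}. De Gruyter, 2007.

\bibitem{IS} A.~Ioffe and E.~Schwartzman. Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 75:125--153, 1996.

\bibitem{Chang} K.-C. Chang. \emph{Infinite Dimensional Morse Theory and Multiple Solution Problems}. Birkh\"auser, 1993.

\bibitem{Corvellec} J.-N. Corvellec. On the homotopical stability of isolated critical points of continuous functions. \emph{Journal of Convex Analysis}, 27(1):277--284, 2020.

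\bibitem{GT} A.~Guerra and R.~Tione. Constancy of the index for gradient mappings. arXiv:2506.03906, 2025.

\bibitem{Struwe} M.~Struwe. \emph{Variational Methods}. Springer, fourth edition, 2008.

\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{CV} B.~Calvert and M.~K. Vamanamurthy. Local and global extrema for functions of several variables. \emph{Journal of the Australian Mathematical Society, Series A}, 29:362--368, 1980.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
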